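# What Random Projections Learn: The Median Is Efficient and the Mean Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly projected variational bounds have been proposed as training objectives for discrete latent variable models. Their known guarantees concern the value of the bound at a fixed parameter. We determine the limit law of the parameter that maximizes the bound. Projecting each observation separately can be inconsistent. Projecting the whole sample and optimizing the number of constraints gives a $\sqrt N$-consistent estimator, even when the variational distribution is a point mass. Its efficiency depends on how the $T$ projections are aggregated. With the mean, the asymptotic covariance is $2I^{-1}-J^{-1}$, where $I$ and $J$ are the observed and complete Fisher informations. This limit is the same for one projection as for $e^{o(\sqrt N)}$ of them. With the median, the worst-case relative efficiency is exactly $(T+1)/(T+3)$, and the estimator is fully efficient even if $T\to\infty$ arbitrarily slowly.

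## 1 Introduction

A variational bound used for learning should be judged by the location of its maximum. Any dependence of the variational gap on the parameter moves that maximum, and the resulting bias need not disappear with more data [2, 16].

Grover and Ermon [7], building on [6, 9], restrict the latent variables by random parity constraints, solve a variational problem under each of $T$ restrictions, and combine the solutions by a mean or a median. With a suitable number of constraints, either aggregate falls short of the marginal likelihood by at most a factor $O(n)$, where $n$ is the number of latent bits. They then train models by maximizing the aggregate.

We ask what this training recovers, and whether the choice between mean and median matters. The existing guarantees cannot decide this. They allow an error of order $\log n$ in the log-likelihood, while efficiency is determined by fluctuations of order one. They also fix the parameter before the constraints are drawn, while a learner can adapt the parameter to them.

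For regular parametric models, our contributions are the following.

1. We show that the per-observation objective can be inconsistent, and that projecting the whole sample repairs this.
2. We find the limit law under mean aggregation. It does not improve with $T$ as long as $\log T=o(\sqrt N)$.
3. We find the limit law under median aggregation for each odd $T$, and prove efficiency when $T$ grows. This includes the logarithmic $T$ prescribed in [7].

The results cover both point masses and the mean-field family of [7]. As in that paper's theory, the optimization problems are assumed to be solved exactly.

## 2 Background setup

Let $p_\theta(x,z)$ be a model with $x$ in a finite set and $z\in\{0,1\}^m$. We observe independent $x_1,\dots,x_N\sim p_{\theta_0}$. Logarithms are natural.

### 2.1 Learning based on the marginal likelihood

**Assumption 2.1.** *The set $\Theta\subset\mathbb R^d$ is compact and convex, with $\theta_0$ in its interior. Each $p_\theta(x,z)$ is positive and $C^3$ on a neighborhood of $\Theta$. No other $\theta\in\Theta$ gives the same law of $x$ as $\theta_0$. The Fisher information $I$ of $x$ at $\theta_0$ is positive definite.*

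The maximum likelihood estimator $\tilde\theta$ then satisfies $\sqrt N(\tilde\theta-\theta_0)\Rightarrow\mathcal N(0,I^{-1})$. Let $J$ be the Fisher information of $(x,z)$. The missing information is
$$J-I=\mathbb E\operatorname{Var}\big(\nabla\log p_{\theta_0}(x,z)\mid x\big).$$

### 2.2 Learning based on projected bounds

Let $P$ be a positive function on $\{0,1\}^n$. For $0\le k\le n$ and $1\le j\le T$, draw $A_j^k\in\{0,1\}^{k\times n}$ and $b_j^k\in\{0,1\}^k$ uniformly and independently. They define the *bucket* $B_j^k=\{\mathbf z:A_j^k\mathbf z=b_j^k \bmod 2\}$. Put
$$\gamma_j^k=\max_q\exp\big(\mathbb E_q\log P+H(q)\big),$$
where $q$ ranges over a family of distributions on the bucket. An empty bucket gives $\gamma_j^k=0$. We consider two families:

- **Point masses.**
- **Mean field** [7, §4.2]. Left-to-right Gaussian elimination divides the coordinates into pivots and free coordinates. The free coordinates are independent under $q$ and determine the pivots.

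The two aggregates are
$$\mathcal L_\mu^{k,T}=\frac{2^k}{T}\sum_{j=1}^T\gamma_j^k,\qquad \mathcal L_{Md}^{k,T}=2^k\operatorname{Median}(\gamma_1^k,\dots,\gamma_T^k).$$

The algorithm of [7] uses $P=p_\theta(x_i,\cdot)$ for each observation and redraws full-rank constraints during training. With optimal variational parameters, its objective is $\sum_i\mathbb E\log\mathcal L_\theta^{k,T}(x_i)$.

**Proposition 2.1.** *Fix $m\ge2$, $k\le m$, $T$, a family and an aggregate. There is a model satisfying Assumptions 2.1 and 3.1 for which maximizing this objective is inconsistent.*

*Proof.* Take $p_\theta(x,z)=\theta^x(1-\theta)^{1-x}r_\theta(z)$ on $\Theta=[\frac14,\frac34]$. The objective is $\sum_i\log p_\theta(x_i)+Ng(r_\theta)$, where $g(r)=\mathbb E\log\mathcal L^{k,T}$ is computed with $P=r$. The function $g$ is Lipschitz in $\log r$.

It is not constant. For $k\ge1$ it tends to $-\infty$ as $r$ approaches a point mass, since all buckets miss that point with positive probability. For $k=0$ it tends to $0$ there, and is negative at non-product $r$.

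Let $r_\theta$ traverse a generic segment whose endpoints have different values of $g$. Then $g(r_\theta)$ has nonzero derivative on a set of positive measure, and the assumptions hold at almost every point of that set. Choose such a point as $\theta_0$. The objective divided by $N$ converges uniformly to a function with nonzero derivative at $\theta_0$. ∎

## 3 Learning by projecting the whole sample

We now treat the sample as one observation with $n=mN$ latent bits, listed in the order $\mathbf z=(z_1,\dots,z_N)$. Write
$$P_\theta(\mathbf z)=\prod_i p_\theta(x_i,z_i),\qquad Z_\theta=\sum_{\mathbf z}P_\theta(\mathbf z).$$
The right number of constraints is unknown and depends on $\theta$. As in [9], we choose it by maximizing the bound.

**Definition 3.1.** *The estimators $\hat\theta_\mu$ and $\hat\theta_{Md}$ are maximizers over $\Theta$ of $\max_k\mathcal L_\mu^{k,T}$ and $\max_k\mathcal L_{Md}^{k,T}$, computed with $P=P_\theta$ and with the buckets held fixed. The maximum values are $\hat{\mathcal L}_\mu$ and $\hat{\mathcal L}_{Md}$.*

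**Assumption 3.1.** *The numbers $\log p_{\theta_0}(x,z)-\log p_{\theta_0}(x,z')$ generate a dense subgroup of $\mathbb R$. If the mean-field family is used, $p_{\theta_0}(\cdot\mid x)$ is not a product distribution for some $x$.*

The first condition holds whenever two of these numbers have an irrational ratio. The second excludes the case in which mean field is already exact.

### 3.1 Estimates based on mean aggregation

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, if $\log T=o(\sqrt N)$, then*
$$\sqrt N(\hat\theta_\mu-\theta_0)\Rightarrow\mathcal N(0,\;2I^{-1}-J^{-1}).$$
*Moreover, for every $s>0$,*
$$\mathbb P\big(\hat{\mathcal L}_\mu\le sZ_{\tilde\theta}\big)\to\exp\left(-\frac{\sqrt{\det J/\det I}}{s\log2}\right).$$

Thus one projection per level at most doubles the variance of maximum likelihood, however much information is missing. Averaging polynomially many projections gains nothing. Taking $s=1$ also shows that the optimized bound exceeds the maximum likelihood with limiting probability above $3/4$.

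*Proof sketch:* About $\sqrt N$ values of $k$ compete. The winner owes almost all of its mean to one unusually good configuration in one bucket. That configuration has the same limiting score distribution for every $T$. See Appendix A.4.

### 3.2 Estimates based on median aggregation

Let $T=2t-1$. The limit now has an additional component. At $\theta_0$, put
$$\tau^2=\mathbb E\operatorname{Var}(\log p(x,z)\mid x),\qquad \beta=\tau^{-1}\mathbb E\operatorname{Cov}(\nabla\log p(x,z),\log p(x,z)\mid x).$$
Let $\zeta,\zeta_1,\dots,\zeta_t$ be independent with law $\mathcal N(0,J-I-\beta\beta^\top)$, and let $D_i=\zeta_i-\frac1t\sum_l\zeta_l$.

**Definition 3.2.** *For $\omega\in\mathbb R^t$ with $\sum_i\omega_i=0$, let*
$$\Psi(\omega,D)=\max_{v\in\mathbb R^d}\Big\{\min_i(\omega_i+v\cdot D_i)-\tfrac12v^\top Jv\Big\}.$$
*The random vector $V_t$ is the maximizing $v$ when $(\omega,D)$ has law proportional to $e^{t\Psi(\omega,D)}\,d\omega\,\mathbb P(dD)$. In particular, $V_1=0$.*

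**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, for fixed $T=2t-1$,*
$$\sqrt N(\hat\theta_{Md}-\theta_0)\Rightarrow\mathcal N\Big(0,\;I^{-1}+\tfrac1t(I^{-1}-J^{-1})\Big)+V_t,$$
*with independent summands. The limit is centered, and its covariance $\Sigma_T$ satisfies*
$$\frac{T+3}{T+1}I^{-1}-\frac2{T+1}J^{-1}\;\preceq\;\Sigma_T\;\preceq\;\frac{T+3}{T+1}I^{-1}.$$
*The ratio $\hat{\mathcal L}_{Md}/Z_{\tilde\theta}$ has exact order $N^{-(t-1)/(2t)}$ in probability.*

*Proof sketch:* A large median requires $t$ independent buckets to contain good configurations for the same parameter. The chance of this scales as the $t$-th power of the likelihood, which concentrates the winning parameter. See Appendices A.3 and A.5.

**Theorem 3.3.** *Under Assumptions 2.1 and 3.1, if $T\to\infty$ through odd values with $\log T=o(\sqrt N)$, then $\sqrt N(\hat\theta_{Md}-\tilde\theta)\to0$ in probability. Hence $\hat\theta_{Md}$ is asymptotically efficient.*

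*Proof sketch:* The optimized median concentrates around a multiple of the likelihood, and that multiple is asymptotically the same throughout the $N^{-1/2}$-neighborhood of $\tilde\theta$. See Appendix A.6.

Tightness and efficiency can therefore rank the aggregates in opposite orders. The optimized mean is within a bounded factor of the likelihood. For $T\ge3$ the optimized median is too small by a power of $N$, yet it has the better worst-case efficiency.

## 4 Algorithmic framework

The analysis suggests a third use of $T$ projections, which is to average the fitted parameters.

**Algorithm 1.**

1. For each $j\le T$, compute $\hat\theta_j\in\arg\max_\theta\max_k2^k\gamma_j^k$.
2. Return the average $\bar\theta$ and, for $T\ge2$, the matrix $\hat C=\frac N{T-1}\sum_j(\hat\theta_j-\bar\theta)(\hat\theta_j-\bar\theta)^\top$.

**Corollary 4.1.** *Under Assumptions 2.1 and 3.1, for fixed $T$,*
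$$\sqrt N(\bar\theta-\theta_0)\Rightarrow\mathcal N\Big(0,\;J^{-1}+\big(1+\tfrac1T\big)(I^{-1}-J^{-1})\Big).$$
*The matrix $\hat C$ converges in law to a scaled Wishart matrix with mean $I^{-1}-J^{-1}$.*

*Proof.* Given the data, the vectors $\sqrt N(\hat\theta_j-\tilde\theta)$ are independent. Appendix A.4 shows that each converges conditionally to $\mathcal N(0,I^{-1}-J^{-1})$. ∎

This is Rubin's variance formula for multiple imputation [14], obtained here by constrained maximization. The covariance of $\bar\theta$ can be estimated by $[J(\bar\theta)^{-1}+(1+1/T)\hat C]/N$, without evaluating a marginal likelihood.

## 5 Evaluation on a small sigmoid belief network

Let $\sigma$ be the sigmoid. Take two independent latent units with means $\sigma(\theta)$, where $\theta\in[-3,3]$ and $\theta_0=0$. One visible unit has
$$p(x=1\mid z)=\sigma\big(w(z_1+z_2-1)\big),\qquad \sigma(w)=\tfrac12+\epsilon.$$
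Direct calculation gives $I=\epsilon^2$ and $J=1/2$.

For $\epsilon=0.4$, the posterior weights are in the ratio $9:5:5:1$, so both assumptions hold. The unprojected point-mass bound is inconsistent: its limit per observation is $\log0.225$ at $\theta_0$ and exceeds $\log0.27$ at $\theta=3$. Our theorems give the following values.

| Estimator | Limiting variance relative to maximum likelihood |
|---|---|
| Mean, any $T=e^{o(\sqrt N)}$ | 1.68 |
| Median, $T=3$ | between 1.34 and 1.50 |
| Algorithm 1, $T=3$ | 1.23 |
| Median, $T\asymp\log N$ | 1 |

As $\epsilon\to0$ through values satisfying Assumption 3.1, we have $I/J\to0$. The worst-case efficiencies $1/2$ for the mean and $(T+1)/(T+3)$ for the median are therefore sharp.

## 6 Discussion and related work

The closest work is that of Grover and Ermon [7] and Hsu, Achim and Ermon [9], which builds on WISH [6]. Those papers bound the objective at a fixed parameter. We know of no earlier limit law for its maximizer.

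The bias of point-mass training is classical [2], and Westling and McCormick [16] analyze variational estimators as M-estimators. Importance weighted estimators are known to be efficient when the number of samples grows as a sufficiently large power of $N$ [3]. Theorem 3.3 obtains efficiency with point masses and arbitrarily slow growth of $T$, although each of its optimization problems is much harder than drawing a sample.

Several features of our limits have precedents. The covariance in Corollary 4.1 is that of proper multiple imputation [14, 15], and stochastic EM also inflates the variance by a bounded factor [12]. Both methods draw posterior samples. Independent Gumbel perturbations of all configurations [8] would select $\mathbf z$ in proportion to $\max_\theta P_\theta(\mathbf z)$, which suggests the case $T=1$. Raising the likelihood to a power by replicating latent variables is the idea behind [5]. The median turns out to do this implicitly.

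Our results are statistical, and we claim no computational advantage. For fixed $m$, exact maximum likelihood is easier than the joint projected problem. The inefficiency of the mean is proved for $k$ chosen by maximization. Singular models, growing $m$, and amortized or approximate optimization remain open.

## A Appendix

Fix a data sequence whose empirical frequencies converge to $p_{\theta_0}$, as almost every sequence does. Then $\tilde\theta\to\theta_0$. We find the conditional limit of $\sqrt N(\hat\theta-\tilde\theta)$. It does not depend on the sequence, so the unconditional limit of $\sqrt N(\hat\theta-\theta_0)$ follows by adding an independent $\mathcal N(0,I^{-1})$.

Throughout, $N$ is large, $\log T=o(\sqrt N)$, and $c,C>0$ do not depend on $N$. *Negligible* means $O(e^{-cN})$ for some $c$. For $h\in\sqrt N(\Theta-\tilde\theta)$, put
$$w_h=P_{\tilde\theta+h/\sqrt N}/Z_{\tilde\theta},\qquad \pi=w_0,\qquad S_h=\nabla_h\log w_h,\qquad S=S_0.$$
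Thus $\pi$ is the posterior at $\tilde\theta$, and $\mathbb E_\pi S=0$ by the likelihood equation.

The Hessian of $\log w_h$ is uniformly bounded. By Taylor's theorem and Hoeffding's inequality, for fixed $R,\eta>0$,
$$\sup_{|h|\le R}\big|\log w_h-\log\pi-h\cdot S+\tfrac12h^\top Jh\big|\le\eta\tag{1}$$
outside a set of negligible $\pi$-measure.

### A.1 Counting good configurations

Let $W_R=e^{|S|}\sup_{|h|\ge R}w_h$.

**Lemma A.1.** *With $K_R=Ce^{-cR^2}$, for all $R\ge0$ and $y>0$,*
$$\sum_{\mathbf z}W_R(\mathbf z)\le K_R,\qquad \#\{W_R\ge y\}\le\frac{K_R}{y\sqrt N}.$$
*For fixed $r$, a set that is negligible under $\pi^{\otimes r}$ is negligible under $W_0^{\otimes r}$.*

*Proof.* The average log-likelihood converges in $C^2$ to a function with a unique, nondegenerate maximum. Hence $\ell(h)=\sum_{\mathbf z}w_h(\mathbf z)$ satisfies $\ell(h)\le e^{-c|h|^2}$ and $|\nabla\log\ell(h)|\le C|h|$.

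Take a maximal $1$-separated set of values $h$. For $|h'-h|\le1$, the Hessian bound gives
$$e^{|S|}w_{h'}\le\max_{v\in\{\pm2\}^d}\nu_{h,v},\qquad \nu_{h,v}=e^{C+C|h|}w_he^{v\cdot S_h}.$$
Under $w_h/\ell(h)$, the vector $S_h$ has mean $\nabla\log\ell(h)$ and is a sum of $N$ independent terms of size $O(N^{-1/2})$. By Hoeffding's lemma, $\nu=\nu_{h,v}$ has total mass $|\nu|\le Ce^{-c|h|^2}$.

Suppose $|h|\le\rho\sqrt N$ for a small constant $\rho$. Then $\nu/|\nu|$ is a product over observations, with factors close to $p_{\theta_0}(\cdot\mid x_i)$. Under this law, $\log\nu$ is a constant plus a sum of independent bounded terms. Its variance is at least $cN$, because $\tau>0$. By the Berry–Esseen theorem, any unit interval has probability at most $C/\sqrt N$. Summing over the ranges $ye^j\le\nu<ye^{j+1}$ gives
$$\#\{\nu\ge y\}\le C|\nu|/(y\sqrt N).$$
For larger $h$, use $\#\{\nu\ge y\}\le|\nu|/y$ and $\sqrt N\le|h|/\rho$. Summing over $v$ and over net points with $|h|\ge R-1$ proves both bounds.

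Finally, $W_0\le e^{C\rho N}\pi+W_{\rho\sqrt N}$ for any fixed $\rho>0$, and the second term has negligible mass. Split $W_0$ into two parts dominated by these terms and take $\rho$ small. This proves the last claim. ∎

Each configuration lies in $B_j^k$ with probability $2^{-k}$. Let $\lambda_k^R(y)$ be the expected number of points of $B_j^k$ with $2^kW_R\ge y$. The lemma and a geometric sum give
$$\max_k\lambda_k^R(y)\le\frac{K_R}{y\sqrt N},\qquad \sum_k\lambda_k^R(y)\le\frac{2K_R}y.\tag{2}$$

The next lemma is a local limit theorem of Shepp–Stone type, proved by the standard method [1, 11, 13]. Let $L=\log\pi-\mathbb E_\pi\log\pi$, and let $\varphi$ be the standard normal density.

**Lemma A.2.** *For continuous, compactly supported $g$, uniformly in $u\in\mathbb R$,*
$$\tau\sqrt N\,\mathbb E_\pi\, g(L-u\tau\sqrt N,\,S)=\varphi(u)\int\mathbb E\,g(a,u\beta+\zeta)\,da+o(1).$$

*Proof.* It suffices to treat sequences $u_N\to u\in[-\infty,\infty]$. Let $\chi_N(s,v)=\mathbb E_\pi e^{isL+iv\cdot S}$, and fix $v$.

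By Assumption 3.1, for every $s\ne0$ some $x$ has $|\mathbb E[e^{is\log p_{\theta_0}(x,z)}\mid x]|<1$. So $\chi_N$ is negligible, uniformly on compact sets of $s$ avoiding $0$. Near $0$, expanding its factors gives $|\chi_N(s,v)|\le C_ve^{-cNs^2}$.

Choose a continuous, integrable $f>0$ whose Fourier transform $\hat f$ has compact support. Multiply the law of $(a,S)=(L-u_N\tau\sqrt N,S)$ by $\tau\sqrt Nf(a)$. The characteristic function of this finite measure at $(r,v)$ is
$$\frac{\tau\sqrt N}{2\pi}\int\hat f(s-r)\,e^{-isu_N\tau\sqrt N}\chi_N(s,v)\,ds.$$
Rescale $s$ by $\tau\sqrt N$. The central limit theorem and dominated convergence give the limit $\hat f(-r)\varphi(u)\mathbb Ee^{iv\cdot(u\beta+\zeta)}$. For infinite $u$, the Riemann–Lebesgue lemma gives $0$. Apply Lévy's continuity theorem and integrate $g/f$. ∎

For a scale $y$ with $|\log y|=o(N)$, we will use the lemma with
$$a=\log\frac{2^k\pi(\mathbf z)}y=L-u_k\tau\sqrt N,\qquad u_k=\frac{H(\pi)+\log y-k\log2}{\tau\sqrt N}.\tag{3}$$
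Note that $2^{-k}=\pi(\mathbf z)e^{-a}/y$. The ratio $H(\pi)/N$ has a limit strictly between $0$ and $m\log2$, so the grid $(u_k)_{0\le k\le n}$ eventually spans every bounded interval.

We also need a set of typical configurations. Some posterior $p_{\theta_0}(\cdot\mid x^*)$ is nonuniform. Hence some nonconstant parity character $\psi$ of $\{0,1\}^m$ has posterior mean $\alpha$ with $0<|\alpha|<1$. Let $\mathcal U_\varepsilon$ consist of the $\mathbf z$ for which the average of $\psi(z_i)$ over $\{i\le\varepsilon N:x_i=x^*\}$ is within $(|\alpha|-|\alpha|^3)/2$ of $\alpha$. By Hoeffding's inequality, the following are negligible for fixed $\varepsilon\in(0,1]$ and $r\ge3$:
$$\pi(\mathcal U_\varepsilon^c),\qquad 2^{-n}|\mathcal U_\varepsilon|,\qquad \pi^{\otimes r}\{\mathbf z^1\oplus\dots\oplus\mathbf z^r\in\mathcal U_\varepsilon\}.\tag{4}$$

**Lemma A.3.** *Uniformly over $k$ and sets $G\subseteq\{2^kW_0\ge1/N\}$ with $\lambda=2^{-k}|G|\le C$, the bucket $B_j^k$ misses $G$ with probability $e^{-(1+o(1))\lambda}$.*

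*Proof.* This is a factorial moment argument; compare [10]. Pass to a subsequence on which $\lambda$ converges. If the limit is $0$, pairwise independence puts the hitting probability between $\lambda-\lambda^2/2$ and $\lambda$, as required.

Otherwise, the uniform law on $G$ is at most $CNW_0$. Lemma A.1 and (4) show that $|G|\to\infty$ and that $G'=G\cap\mathcal U_1$ omits a negligible fraction of $G$.

Consider $r$ distinct points of $G'$ with an affine basis of size $r'$. They all lie in the bucket with probability $2^{-kr'}$. If $r'<r$, a sum of at least three basis points lies in $\mathcal U_1$. By Lemma A.1 and (4), there are at most $C_re^{-cN}|G|^{r'}$ such tuples. The $r$-th factorial moment of $|B_j^k\cap G'|$ is therefore $\lambda^r+o(1)$, which gives a Poisson limit. ∎

### A.2 Reduction from mean field to point masses

Let $\Gamma_j^k(h)=\max_{\mathbf z\in B_j^k}2^kw_h(\mathbf z)$. This is $2^k\gamma_j^k/Z_{\tilde\theta}$ for point masses. Let $\bar\Gamma_j^k(h)$ be its mean-field counterpart.

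**Lemma A.4.** *With probability tending to one, simultaneously for all $k,j,h$,*
$$\Gamma_j^k(h)\le\bar\Gamma_j^k(h)\le(1+o(1))\Gamma_j^k(h)+1/N.$$

*Proof.* The first inequality is immediate. For the second, let $q$ attain $\bar\Gamma_j^k(h)$.

*Few constraints.* Suppose $k\le2m\varepsilon N$. Setting the pivots to zero turns $q$ into a product distribution $q'$ with the same entropy. It changes $\mathbb E_q\log\pi$ by at most $Ck$. Assumption 3.1 gives $D_{KL}(q'\|\pi)\ge cN$. Hence, for $|h|\le\rho\sqrt N$,
$$\log\bar\Gamma_j^k(h)\le C\rho N+Ck-cN.$$
For larger $h$, we have $\bar\Gamma_j^k(h)\le2^kK_{\rho\sqrt N}$. Choosing $\rho$ small and then $\varepsilon$ small makes $\bar\Gamma_j^k(h)$ negligible in both cases.

*Many constraints.* Suppose $k>2m\varepsilon N$, and put $k'=m\lfloor\varepsilon N\rfloor$. Flipping free coordinate $l$ adds a vector $\mathbf c_l$ that depends only on $A=A_j^k$. Define
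$$\mathcal I=\{\mathbf z\in\mathcal U_\varepsilon:\ \mathbf z\oplus\mathbf c_l\notin\mathcal U_\varepsilon\text{ for every free }l\}.$$
No two points of $B_j^k\cap\mathcal I$ differ in exactly one free coordinate.

The first $k'$ columns of $A$ are independent except with probability $2^{-k/2}$. Given this event and that $l$ is free, the first $k'$ coordinates of $\mathbf c_l$ are uniform. Indeed, adding a combination of those columns to column $l$ preserves the law of $A$ and its pivots, and shifts these coordinates by the coefficients of the combination.

Membership in $\mathcal U_\varepsilon$ depends only on the first $k'$ coordinates. By (4), each fixed $\mathbf z\in\mathcal U_\varepsilon$ therefore lies outside $\mathcal I$ with uniformly negligible probability. Also, $\mathbb P(\mathbf z\in B_j^k\mid A)=2^{-k}$. Lemma A.1, Markov's inequality and a union bound now show that, with probability tending to one, all these buckets satisfy
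$$2^k\sum_{B_j^k}W_0\le e^{\sqrt N},\qquad 2^k\sum_{B_j^k\setminus\mathcal I}W_0\le e^{-cN}.$$
With $\delta=q(\mathcal I^c)$, the log-sum inequality gives $\log\bar\Gamma_j^k(h)\le\sqrt N-c\delta N+\log2$. So $\bar\Gamma_j^k(h)\ge1/N$ forces $\delta=O(N^{-1/2})$.

Let $\mu_l\le1/2$ be the probability that free coordinate $l$ differs from its mode, and let $\mu=\sum_l\mu_l$. Choose coordinates whose $\mu_l$ sum to some $\mu'\in[\min(\mu,1/4),1/2]$, and condition on all the others. In the resulting subcube, the mode has probability at least $1/2$, and its neighbors have total probability at least $\mu'/2$. The set $\mathcal I$ omits either the mode or all its neighbors, so $\delta\ge\mu'/2$.

Consequently $\mu=O(N^{-1/2})$ and $H(q)\le\mu\log(en/\mu)=o(1)$. The result follows from $\bar\Gamma_j^k(h)\le e^{H(q)}\Gamma_j^k(h)$. ∎

The inequalities pass to means and medians. All optimized values below are of order at least $N^{-1/2}$, and the arguments tolerate relative errors $o(1)$. We may therefore work with point masses.

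### A.3 Maximizing an order statistic

Fix $t\le T$. Let $O(h)$ be the maximum over $k$ of the $t$-th largest of $\Gamma_1^k(h),\dots,\Gamma_T^k(h)$. Define $y_N$ by
$$y_N^t=\binom Tt\frac{(\tau\sqrt N)^{1-t}}{\log2},\qquad\text{so that}\quad y_N\asymp TN^{-(t-1)/(2t)}.$$

**Proposition A.5.** *If $O(\hat h)\ge(1-o_P(1))\sup O$, then*
$$\hat h\Rightarrow\mathcal N\big(0,(I^{-1}-J^{-1})/t\big)+V_t,$$
*with independent summands. Also, $\mathbb P(\sup O\le sy_N)\to\exp(-C_ts^{-t})$, where $0<C_t<\infty$ and $C_1=\sqrt{\det J/\det I}$.*

*Proof.* An *incidence* at level $k$ is a pair $(j,\mathbf z)$ with $\mathbf z\in B_j^k$. A *team* consists of $t$ incidences at one level with distinct $j$, ordered by $j$. Its curve is
$$f(h)=\min_{i\le t}\log\big(2^kw_h(\mathbf z^i)/y_N\big).$$
The maximum of these curves is $\log(O/y_N)$. Mark each team by $(a_i,S^i)_{i\le t}$, where $S^i=S(\mathbf z^i)$ and $a_i$ is given by (3) with $y=y_N$.

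*Step 1: localization.* By (2), for any $f_0\in\mathbb R$,
$$\max_kT\lambda_k^R(e^{f_0}y_N)\le CK_Re^{-f_0}N^{-1/(2t)},\qquad \sum_kT\lambda_k^R(e^{f_0}y_N)\le CK_Re^{-f_0}N^{(t-1)/(2t)}.\tag{5}$$
Different buckets are independent. So the expected number of teams whose curve reaches $f_0$ at some $|h|\ge R$ is at most $CK_R^te^{-tf_0}$.

If a curve reaches $f_0$ and one member has $|S^i|>M$ or $a_i>f_0+M$, that member has $2^kW_0\ge e^{f_0+M}y_N$. The expected number of such teams is at most $Ce^{-tf_0-M}$. Every remaining team that reaches $f_0$ has $a_i\ge f_0-RM-CR^2$ for all $i$.

Thus, with probability arbitrarily close to one, all teams reaching $f_0$ have marks in a fixed compact set, and reach $f_0$ only at bounded $h$.

*Step 2: the mean measure.* For one bucket and continuous, compactly supported $g$, the expected sum of $g(a,S)$ over its points is
$$y_N^{-1}\mathbb E_\pi[e^{-a}g(a,S)]=\frac{\varphi(u_k)\int e^{-a}\,\mathbb E\,g(a,u_k\beta+\zeta)\,da+o(1)}{y_N\tau\sqrt N},$$
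by Lemma A.2. Multiply $t$ such expressions, sum over the $\binom Tt$ choices of buckets, and sum over $|u_k|\le M$. This is a Riemann sum with mesh $\log2/(\tau\sqrt N)$.

The levels with $|u_k|>M$ contribute $O(M^{-2})$. To see this, bound $t-1$ factors by the first part of (5). For the last factor, each $\mathbf z$ has bounded $a$ at only $O(1)$ levels, and Chebyshev's inequality applies to $L$. Hence the mean measure of the marks converges vaguely to
$$\Lambda=\int_{\mathbb R}du\ \varphi(u)^t\prod_{i=1}^t\big[e^{-a_i}da_i\ \mathbb P(u\beta+\zeta_i\in dS^i)\big].$$

*Step 3: the Poisson limit.* Restrict the marks to a compact set. Two distinct teams at one level involve at least $t+1$ incidences, with at most two in any bucket. By pairwise independence and (5), the expected number of such pairs over all levels is $O(N^{-1/(2t)})$. The levels are independent, and each contains such a team with probability $O(N^{-1/2})$.

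A superposition of independent, uniformly rare point processes converges to a Poisson process when its mean measure converges and the expected number of pairs from a common component vanishes [4]. So the marks converge to a Poisson process with intensity $\Lambda$.

Teams with bounded marks and a member violating (1) have vanishing expected number, because $T/y_N\le C\sqrt N$. The curves therefore converge along with the marks, uniformly on bounded sets, to
$$\min_i(a_i+h\cdot S^i)-\tfrac12h^\top Jh.\tag{6}$$

*Step 4: the highest curve.* Under $\Lambda$, the variable $u$ is weighted as $\mathcal N(0,1/t)$. So the average $\bar S$ is weighted as $\mathcal N(0,(J-I)/t)$, independently of $D_i=S^i-\bar S$. Substitute
$$h=J^{-1}\bar S+v,\qquad \omega_i=a_i-\bar a+D_i\cdot J^{-1}\bar S.$$
The maximum of (6) is then $F=\bar a+\frac12\bar S^\top J^{-1}\bar S+\Psi(\omega,D)$. In the coordinates $(F,\bar S,\omega,D)$, the measure $\Lambda$ is proportional to the product
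$$\big[e^{-tF}dF\big]\ \big[e^{t\bar S^\top J^{-1}\bar S/2}\,\mathbb P(d\bar S)\big]\ \big[e^{t\Psi(\omega,D)}d\omega\,\mathbb P(dD)\big].$$
For $t=1$, the constant of proportionality is one.

The second factor has mass $\sqrt{\det J/\det I}$. After normalization, it is a centered Gaussian with covariance $(J-I)I^{-1}J/t$. Under it, $J^{-1}\bar S$ has covariance $(I^{-1}-J^{-1})/t$. The third factor has finite mass, because
$$\Psi\le\min\Big\{0,\ \min_i\omega_i+C\max_i|D_i|^2\Big\}$$
and $\min_i\omega_i\le-c|\omega|$ when $\sum_i\omega_i=0$.

It follows that $\Lambda\{F\ge f_0\}=C_te^{-tf_0}$. There is almost surely a unique highest curve, and its remaining coordinates follow the two normalized factors independently. The curve is strictly concave, with maximizer $J^{-1}\bar S+V_t$. This maximum is well separated, so Steps 1 and 3 give convergence of the maximum value and of every near-maximizer. ∎

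### A.4 Proof of Theorem 3.1: mean aggregation

Take $t=1$, so that $y_N=T/\log2$. We show that
$$\sup_{k,h}\frac1T\Big(\sum_j\Gamma_j^k(h)-\max_j\Gamma_j^k(h)\Big)\to0\quad\text{in probability.}\tag{7}$$
Let $\xi_{kj}=T^{-1}\max_{B_j^k}2^kW_0$. A sum with its largest term removed is nondecreasing in every term. It therefore suffices to prove (7) with $\xi_{kj}$ in place of $\Gamma_j^k(h)/T$.

Put $\eta=N^{-1/8}$. By (2), the probability that some level has two $\xi_{kj}$ above $\eta$ is at most
$$\sum_k\big(T\lambda_k^0(T\eta)\big)^2\le C/(\eta^2\sqrt N)\to0.$$
Outside this event, the remainder at level $k$ is at most $X_k=\sum_j\min(\xi_{kj},\eta)$. Again by (2),
$$\mathbb EX_k\le T\int_0^1\min\Big\{1,\frac C{sT\sqrt N}\Big\}\,ds=O\Big(\frac{\log(TN)}{\sqrt N}\Big)=o(1).$$
The summands are independent and lie in $[0,\eta]$. For fixed $\delta>0$, Chernoff's bound gives
$$\mathbb P(X_k>\delta)\le\exp\big(-[\delta-(e-1)\mathbb EX_k]/\eta\big).$$
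A union bound over the $n+1$ levels proves (7).

Thus $\max_k\mathcal L_\mu^{k,T}/Z_{\tilde\theta}=O(h)/T+o_P(1)$, uniformly in $h$. By Proposition A.5, $\sup O/T$ converges to the positive limit stated in the theorem. So the maximizer of the mean is a near-maximizer of $O$, and $\sqrt N(\hat\theta_\mu-\tilde\theta)\Rightarrow\mathcal N(0,I^{-1}-J^{-1})$. ∎

### A.5 Proof of Theorem 3.2: median aggregation with fixed $T$

The median of $2t-1$ numbers is their $t$-th largest. Proposition A.5 gives the limit law and the order of the optimized value. It remains to bound $V_t$.

Let $v^*$ attain $\Psi(\omega,D)$, and let $r\in\mathbb R^d$. Using $v^*-r$ as a candidate gives
$$\Psi\big((\omega_i+r\cdot D_i)_i,\,D\big)\ge\Psi(\omega,D)+r^\top Jv^*-\tfrac12r^\top Jr.$$
Multiply by $t$, exponentiate, and integrate against $d\omega\,\mathbb P(dD)$. Since $\sum_iD_i=0$, the shift of $\omega$ preserves the integral on the left. With $s=tJr$, we obtain
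$$\mathbb Ee^{s\cdot V_t}\le\exp\big(s^\top J^{-1}s/(2t)\big).$$
Hence $\mathbb EV_t=0$ and $0\preceq\operatorname{Cov}V_t\preceq J^{-1}/t$. These give both bounds on $\Sigma_T$. ∎

### A.6 Proof of Theorem 3.3: median aggregation with growing $T$

Fix $\delta>0$, and choose $\kappa\in(0,1)$ with $\sup_{|h|\ge\delta}e^{-h^\top Ih/2}<\kappa^4$. We find $y\ge cN^{-1/2}$ such that, with probability tending to one, the median of the $\Gamma_j^k(h)$ is:

- at least $y$ at $h=0$, for some $k$;
- below $\kappa y$ for all $|h|\ge\delta$ and all $k$.

This proves the theorem.

*The threshold.* Let $\Phi(\lambda)=\mathbb P(\operatorname{Bin}(T,1-e^{-\lambda})\ge t)$. Then $\Phi(\log2)=1/2$, $\Phi(\lambda)\le(4\lambda)^t$, and
$$\Phi'(\lambda)\propto(1-e^{-\lambda})^{t-1}e^{-t\lambda}.$$
On $(0,\sqrt\kappa\log2]$, we have $\lambda\Phi''/\Phi'\ge ct$ for large $t$. So $\Phi$ is convex there, and $\Phi(\kappa\lambda)\le\kappa^{ct/2}\Phi(\lambda)$ for every $\lambda\le\log2$.

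Define $\lambda_*$ by $\Phi(\lambda_*)=N^{-1/2}\min(t,N^{1/4})$. Then $N^{-1/2}/4\le\lambda_*\le\log2$, and
$$\sqrt N\,\Phi(\lambda_*)\to\infty,\qquad \sqrt N\,\Phi(\kappa\lambda_*)\to0.\tag{8}$$
Put $y=\kappa/(\lambda_*\tau\sqrt{2\pi N})$.

*The counts.* For a set $E$ of values of $h$ and $y'\in\{y,\kappa y\}$, let
$$\lambda_k(E,y')=2^{-k}\,\#\Big\{\mathbf z:2^k\sup_{h\in E}w_h(\mathbf z)\ge y'\Big\}.$$
Use (3) at scale $y'$. For fixed compact $E$, Eq. (1) and Lemma A.2 give, uniformly in $k$,
$$y'\tau\sqrt N\,\lambda_k(E,y')=\varphi(u_k)\,\mathbb E\sup_{h\in E}e^{h\cdot(u_k\beta+\zeta)-h^\top Jh/2}+o(1).\tag{9}$$
Here we first restrict to $|S|\le M$ and $a\le M$. By (2), this changes the left side by $O(e^{-M})$, and we then let $M\to\infty$.

For $E=\{h\}$, the main term of (9) is $\varphi(u_k-h\cdot\beta)e^{-h^\top Ih/2}$. For balls shrinking to $h$, it converges to this value uniformly in $u_k$.

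*The value at $h=0$.* By (9),
$$\lambda_k(\{0\},y)=(\lambda_*/\kappa)\big(e^{-u_k^2/2}+o(1)\big).$$
This exceeds $\lambda_*/\sqrt\kappa$ on at least $c\sqrt N$ levels. By Lemma A.3, the median at each of these levels reaches $y$ with probability at least $\Phi(\lambda_*)$. The levels are independent, so (8) proves the first assertion.

*The values at $|h|\ge\delta$.* Cover this region by $\{|h|\ge R\}$ and finitely many small balls. Using (2) for the first set and (9) for the balls, we can arrange that every set $E$ in the cover has
$$\max_k\lambda_k(E,\kappa y)\le\kappa^2\lambda_*,\qquad \sum_k\lambda_k(E,\kappa y)\le C\lambda_*\sqrt N.$$
By Lemma A.3, $\sup_E\Gamma_j^k\ge\kappa y$ has probability $1-e^{-\lambda_k'}$, where $\lambda_k'=(1+o(1))\lambda_k(E,\kappa y)\le\kappa\lambda_*$. By convexity, the probability that some median reaches $\kappa y$ on $E$ is at most
$$\sum_k\Phi(\lambda_k')\le\frac{\Phi(\kappa\lambda_*)}{\kappa\lambda_*}\sum_k\lambda_k'\le C\sqrt N\,\Phi(\kappa\lambda_*).$$
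This tends to zero by (8), which proves the second assertion. ∎
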